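\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\F}{\mathrm{F}}

\begin{document}
\title{Accelerated Power Method for Eigenproblems\\ When Most Solves Are Wrong}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated power method finds the dominant generalized eigenvector of a symmetric
pair with $O(\Delta^{-1/2}\log(1/\epsilon))$ approximate linear solves, where $\Delta$ is
the relative eigenvalue gap. Its published analyses require every solve to be accurate.
We attain the same complexity when only an arbitrarily small constant fraction $\alpha$
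of the solves is accurate. An adaptive adversary decides which solves fail and what they
return, and the failures are not announced. The algorithm returns at most
$\lfloor 1/\alpha\rfloor$ vectors, one of which is $\epsilon$-accurate, and no shorter list
is possible. With $O(1/\alpha)$ trusted solves at the end, it returns a single accurate
vector. The error allowed in the accurate solves is within a polylogarithmic factor of
that allowed in the absence of failures, and the additional work per solve is nearly
linear. The results extend to top-$k$ eigenspaces and canonical correlation analysis.
\end{abstract}

\section{Introduction}
Large eigenproblems are solved by iterative methods whose expensive step is handed to a
subroutine, such as a stochastic solver or a remote machine. The subroutine can err in
two ways: its answer may be slightly inexact, or it may be entirely wrong. Convergence
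theory for power iterations deals with the first kind of error. A single error of the
second kind can erase all the progress made so far.

We study the generalized eigenvalue problem
\begin{equation}\label{eq:gev}
Aw=\lambda Bw,
\end{equation}
where $A,B\in\R^{d\times d}$ are symmetric and $B$ is positive definite. It includes
principal component analysis and canonical correlation analysis (CCA). The noisy
accelerated power iteration (\texttt{NAPI}) of Mai and Johansson~\cite{MJ} applies
$M=B^{-1}A$ approximately by a least squares solver and adds a momentum term. Their main
theorem gives an iteration count of $O(\Delta^{-1/2}\log(\tan\theta_0/\epsilon))$, where
$\theta_0$ is the initial angle, provided that an error condition holds \emph{at every
iteration}.

Our aim is to keep this complexity when the error condition holds for only one solve in a
hundred, say, and nobody knows which ones. Repetition does not help, since an adversary
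can spoil all copies of one step. Checking and rolling back does not help either, since
most of the checks are wrong as well. Following every plausible answer multiplies the
number of runs at each step.

\subsection{Related Work}
\subsubsection{Power iterations with inexact products}
Hardt and Price~\cite{HP} analyzed the power method under bounded adversarial errors, and
Ge et al.~\cite{GJ} applied it to~\eqref{eq:gev}. Acceleration was obtained by
shift-and-invert in~\cite{AL} and by momentum in~\cite{XH,MJ}. The noisy momentum method
was studied further in~\cite{XL,Xu}. The closest result to ours is due to Agui\'e, Even and
Massouli\'e~\cite[Theorem 2.2]{AEM}. For $B=I$ and $A\succeq0$, they prove the accelerated
rate when every error is $O(\lambda_k\Delta\min\{\epsilon,\cos\theta_0\})$, and they show
that their conditions are tight for that iteration. These results bound the error of each
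step; see Table~\ref{tab}.

\subsubsection{Fault-tolerant linear algebra}
Checksums for matrix computations go back to Freivalds~\cite{Fr} and to Huang and
Abraham~\cite{HA}. Selective reliability~\cite{BF} protects unreliable inner solves by a
reliable outer iteration. Erasure-coded eigensolvers~\cite{MK} recover from the loss of
known parts of the matrix. Robust distributed estimation~\cite{CD} aggregates local
eigenspace estimates, a minority of which are corrupted. These models do not cover a long
sequence of dependent products in which the majority is silently wrong.

\subsubsection{Interactive coding and list decoding}
Schulman~\cite{Sc} showed that a conversation can be protected against adversarial errors
at constant rate. Braverman and Efremenko~\cite{BE} and Ghaffari and Haeupler~\cite{GH}
developed list decoding for this setting. We borrow two ideas from them: extending each
plausible decoding of the past~\cite{BE}, and building an efficient scheme from an
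inefficient one that is run on short blocks~\cite{GH}. Their theorems do not apply here.
They need both parties to execute a code, whereas our solver only applies $M$. They also
have a unique correct conversation, whereas our answers range continuously from accurate
to wrong.

We obtain consistent decisions from inexact measurements by a random threshold, as in the
random rounding of Saks and Zhou~\cite{SZ}. Sampling the past at dyadic scales is inspired
by depth-robust graphs~\cite{EGS}. Using a little trusted information to choose from a
list follows Charikar, Steinhardt and Valiant~\cite{CSV}.

\begin{table}[t]
\centering
\caption{Guarantees for one eigenvector, up to constants, with $|\lambda_1|=1$ and
$\zeta=\min\{\epsilon,\cos\theta_0\}$. The fraction $\alpha$ is fixed. The last row uses
$O(1/\alpha)$ additional trusted calls.}\label{tab}
\smallskip
\begin{tabular}{l|c|c|c|c}
\hline\hline
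Result & Calls $N$ & Allowed error & Accurate calls & Vectors returned\\ \hline
\cite{HP} & $\Delta^{-1}\log(1/\zeta)$ & $\Delta\zeta$ & all & $1$\\
\cite{AEM} & $\Delta^{-1/2}\log(1/\zeta)$ & $\Delta\zeta$ & all & $1$\\
Theorem~\ref{thm:main} & $\Delta^{-1/2}\log(1/\zeta)$ & $\Delta\zeta/\log^6N$
 & $\alpha N$, any $\alpha>0$ & $\lfloor1/\alpha\rfloor$\\
Corollary~\ref{cor:trusted} & $\Delta^{-1/2}\log(1/\zeta)$ & $\Delta\zeta/\log^6N$
 & $\alpha N$, any $\alpha>0$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}
We introduce a list-decoded accelerated power iteration, \texttt{LAPI}, with the following
properties.
\begin{itemize}
\item For every $L\ge1$, it finds a list of $L$ vectors containing an accurate one whenever
the fraction of accurate solves is a constant above $1/(L+1)$. This threshold is optimal
for every $L$. The number of solves has the same order as in the absence of failures.
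\item With a list of size $O(1/\alpha)$, the overhead in the leading term is
$O(\alpha^{-2})$. A number of trusted solves that is independent of the gap, the dimension
and the accuracy reduces the list to one vector.
\item It rests on a simulation result for arbitrary adaptive matrix-vector algorithms.
This gives the same guarantees for top-$k$ eigenspaces of indefinite $A$, and for CCA.
\end{itemize}
These gains have a price. The allowed error is smaller than in~\cite{AEM} by a factor
$\log^6N$. The method stores its history and does not use the warm starts of~\cite{MJ}. The
constants in the allowed error and in the additional arithmetic are exponential in a
polynomial of $1/\alpha$. The results concern complexity, and we report no experiments.

\subsection{Notation}
For vectors in $\R^d$, inner products, norms and orthogonality refer to
$\langle x,y\rangle=x^\top By$. The map $M$ is then self-adjoint. For a matrix $E$ with
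columns in $\R^d$, $\|E\|_\F^2$ is the sum of their squared norms. Coefficient vectors
carry the Euclidean norm. We write $x_+=\max\{x,0\}$, and $\nnz$ counts nonzero entries.
We work in exact real arithmetic. A \emph{vector operation} is an inner product or a linear
combination of two vectors.

\subsection{Preliminaries}
For subspaces of equal dimension, or matrices that span them, $\theta(X,Y)$ denotes the
largest principal angle. The quantity $\sin\theta(X,Y)$ is the operator norm of the
difference of the two orthogonal projectors. It is therefore a metric, which we call the
\emph{distance}. We also need three standard Gaussian estimates.

\begin{lemma}\label{lem:gauss}
Let $E\in\R^{d\times\ell}$ be fixed. Let $g\in\R^\ell$ be standard Gaussian, and let
$\Gamma\in\R^{\ell\times p}$ have independent $\mathcal N(0,1/p)$ entries. For $K\ge1$ and
$0<u\le1$,
\begin{gather*}
\Pr\big(\|Eg\|>K\|E\|_\F\big)\le K^{-2},\qquad
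\Pr\big(\|Eg\|<\|E\|_\F/K\big)\le 2/K,\\
\Pr\big(\big|\|E\Gamma\|_\F-\|E\|_\F\big|>u\|E\|_\F\big)\le2e^{-pu^2/16}.
\end{gather*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\section{Unreliable Solvers, Checksums and Eigenproblems}
\subsection{What can be learned from a solver that is usually wrong?}
\begin{definition}[Unreliable solver]
A \emph{call} submits $z\in\R^d$ and receives some $y\in\R^d$. Given a known level
$\eta>0$, the call is \emph{accurate} if $\|y-Mz\|\le\eta\|z\|$. The answer may depend on
$A$, $B$, $z$ and the entire past, including all random choices already made by the
algorithm. It does not depend on future random choices.
\end{definition}
A call covers both the product with $A$ and the solve with $B$, and the algorithm has no
other access to $A$. In particular, it cannot compute a reliable residual. Its own
arithmetic, including the inner product, is reliable. The next result limits what can be
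achieved.

\begin{proposition}\label{prop:lower}
Let $L\ge1$, $0<\Delta<1$ and $0<\epsilon\le1/4$. Consider any randomized algorithm that
makes $N$ calls and returns at most $L$ vectors. In each of the following cases there are
a solver and an instance with $B=I$, $\lambda_1=1$, gap $\Delta$ and $\cos\theta_0\ge1/2$
for which, with probability at least $1/(L+1)$, no returned vector is within distance
$\epsilon$ of the leading eigenvector:
\begin{enumerate}
\item[(i)] at least $\lfloor N/(L+1)\rfloor$ calls are answered exactly;
\item[(ii)] all calls are accurate at level $\eta=3\Delta\epsilon$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $e_0,\dots,e_{L+1}$ be orthonormal and take $e_0$ as the initial vector. Put $v_0=e_0$
and $v_i=\sqrt{1-9\epsilon^2}\,e_0+3\epsilon e_i$ for $1\le i\le L+1$. Let
$A_i=(1-\Delta)I+\Delta v_iv_i^\top$. In case (i), answer with $A_1,\dots,A_{L+1}$ in
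rotation. In case (ii), always answer with $A_0$, and note that
$\|A_i-A_0\|=3\Delta\epsilon$. In both cases the same answers meet the stated condition for
every $A_i$ with $i\ge1$. The vectors $v_1,\dots,v_{L+1}$ are at mutual distance at least
$3\epsilon$, so every list misses one of them. Hence some $v_i$ is missed with probability
at least $1/(L+1)$.
\end{proof}

\subsection{Programs, transcripts and checksums}
We separate the iteration we want to run from the calls we actually make.
\begin{definition}[Programs and transcripts]
A \emph{program} assigns to each finite sequence of answers $y_1,\dots,y_{i-1}$ a next
\emph{request} $x_i$ with $\|x_i\|\le1$. A program of finite length is continued by zero
requests. A \emph{transcript} of length $\ell$ is a sequence
$\pi=((x_1,y_1),\dots,(x_\ell,y_\ell))$ that obeys this rule. If $X$ and $Y$ collect the
requests and answers of any sequence of pairs, its error is $\err=\|Y-MX\|_\F$.
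\end{definition}
Linearity makes the error measurable. Accurate products with the $p$ columns of
$X\Gamma$, compared with $Y\Gamma$, estimate it by Lemma~\ref{lem:gauss}, however long the
transcript is. We call $(X\Gamma,Y\Gamma)$ a \emph{checksum}.

\subsection{The dominant eigenspace problem}
Order the eigenvalues of $M$ so that $|\lambda_1|\ge\dots\ge|\lambda_d|$, and let
$U=[u_1,\dots,u_k]$ contain orthonormal eigenvectors for the first $k$. We are given an
orthonormal $W_0\in\R^{d\times k}$ and numbers $\beta>0$ and
$\Delta,a,\epsilon\in(0,1)$ such that
\begin{equation}\label{eq:assume}
|\lambda_{k+1}|\le2\sqrt\beta\le(1-\Delta)|\lambda_k|,\qquad
\cos\theta_0:=\cos\theta(W_0,U)\ge a .
\end{equation}
The range of $\beta$ is that of~\cite{MJ,AEM}. For $\beta=\lambda_{k+1}^2/4$, one can take
$\Delta$ to be the relative gap. The task is to find a subspace within distance
$\epsilon$ of $U$.

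\section{Computing the Leading Eigenvector from a Minority of Accurate Solves}
This section presents \texttt{LAPI} and its guarantee for $k=1$. The components are stated
for general $k$, so that they can be reused in Section~\ref{sec:topk}.

\subsection{Description of the algorithm}
Algorithm~\ref{alg:main} has three parts. The first is a momentum iteration that needs only
a small root mean square error. The second is a simulator. It makes $N$ calls and produces
$N$ transcripts of this iteration, and the number of complete transcripts with small error
is almost the number of accurate calls. The third part clusters their results.

\begin{algorithm}[t]
\caption{List-decoded accelerated power iteration (\texttt{LAPI})}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $W_0,\beta,\Delta,a,\epsilon,\eta$, list size $L$, margin $\gamma$, failure
probability $\delta$.
\STATE Let $\mathcal P$ be the momentum program of Section~\ref{sec:mom} for accuracy
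$\epsilon/3$, and let $\ell$ be its length.
\STATE Run the simulator of Proposition~\ref{prop:sim} on $\mathcal P$, with parameters
$\gamma/2,\delta/2$ and the least admissible $N$.
\STATE Draw $m=\lceil2\gamma^{-2}\log(2/\delta)\rceil$ of its outputs independently and
uniformly. Keep the results of those that have one.
\WHILE{some remaining result has more than $m/(L+1)$ remaining results, itself included,
within distance $2\epsilon/3$}
\STATE Add it to the list and delete those results.
\ENDWHILE
\ENSURE The list.
\end{algorithmic}
\end{algorithm}

\subsection{Acceleration under a small average error}\label{sec:mom}
Put $\sigma=e^{-\sqrt\Delta/2}$ and
\[
T=1+\Big\lceil\frac2{\sqrt\Delta}\log\frac{20}{a\epsilon}\Big\rceil,\qquad
\omega_t=1+\frac{\sigma^t}a+\frac{\sigma^{T-1-t}}\epsilon,\qquad
\Omega=\sum_{t=0}^{T-1}\omega_t .
\]
The \emph{momentum program} starts from $X_0=W_0$. At step $t=0,\dots,T-1$, it computes
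$X_t=W_tR_t$ by Gram--Schmidt. A dependent column produces a zero column of $W_t$ and a
zero row of $R_t$. The program requests each column of $W_t$ exactly
$m_t=\lceil T\omega_t/\Omega\rceil$ times, averages the answers into $P_t\approx MW_t$,
and sets
\begin{equation}\label{eq:mom}
X_1=\tfrac12P_0,\qquad X_{t+1}=P_tR_t-\beta X_{t-1}\quad(t\ge1).
\end{equation}
Up to normalization, this is the recursion of~\cite{MJ} with the first step of~\cite{AEM}.
The repetitions protect the early and late steps, which are the most sensitive. If a
transcript completes all $T$ steps and $X_T$ has rank $k$, its \emph{result} is the range
of $X_T$.

\begin{lemma}\label{lem:mom}
The momentum program has length at most $2kT$. Under~\eqref{eq:assume}, every complete
transcript with $\err\le10^{-3}|\lambda_k|\Delta\min\{a,\epsilon\}\sqrt T$ has a result
within distance $\epsilon$ of $U$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mom}.\end{proof}

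\subsection{Simulating short runs}
Fix a rate $\rho\in(0,1)$. The following definition asks for one step of progress per
$1/\rho$ accurate calls, after $\rho N$ of them have been set aside.

\begin{definition}[Simulator]\label{def:sim}
An $N$-call simulator takes a program, makes $N$ calls, and outputs $N$ transcripts of
length at most $N$, with repetitions allowed. Let $G$ be the number of accurate calls.
Given $\Lambda$, let $Q(\ell)$ be the number of outputs with length at least $\ell$ and
$\err\le\Lambda\eta\sqrt N$. The \emph{deficit} is
\[
Z=\sup_{\ell\in[0,\infty)}\big(G-\rho N-\ell/\rho-Q(\ell)\big)_+\le N .
\]
It is a \emph{$(\Lambda,\xi)$-simulator} if $\E Z\le\xi N$ for every program, every
linear map $M$ and every solver.
\end{definition}
All our simulators evaluate the program on the empty transcript and on at most $N$ others,
which include the outputs. Each of these extends an earlier one by a single pair. The
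\emph{work} of a simulator is the number of other scalar and vector operations, divided
by $N$.

Algorithm~\ref{alg:short} keeps a register of transcripts, right or wrong, and submits
random combinations of all their next requests. An accurate call has one of two effects.
It may add an independent equation for the unknown products, which happens at most once
per registered transcript. Otherwise, it identifies a correct decoding of all these
products. Thus the adversary cannot spend the accurate answers on useless calls.

\begin{algorithm}[t]
\caption{Simulator for short runs}\label{alg:short}
\begin{algorithmic}[1]
\STATE Put $K=2^{N+1}N^2$ and $\kappa=3K^{2N+3}\eta$. Register the empty transcript.
\FOR{$s=1,\dots,N$}
\STATE Let $\pi_1,\dots,\pi_m$ be the registered transcripts and $X=[x_1,\dots,x_m]$ their
next requests.
\STATE Draw a standard Gaussian $g_s\in\R^m$, submit $Xg_s$ and receive $y_s$. Pad the
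earlier $g_r$ with zeros to length $m$.
\STATE For each $S\subseteq\{1,\dots,s-1\}$ such that $\Gamma_S=[g_r]_{r\in S}$ is square
and invertible, put $Y_S=[y_r]_{r\in S}\Gamma_S^{-1}$. If there is no such $S$, output the
empty transcript and go to line 8.
\STATE Let $\hat Y=[\hat y_1,\dots,\hat y_m]$ be a matrix $Y_S$ that minimizes
$\|Y_Sg_s-y_s\|$.
\STATE Take a longest $\pi_i$ all of whose pairs $(x_j,y)$ satisfy
$\|y-\hat y_j\|\le2s\kappa$. Output $\pi_i$ followed by $(x_i,\hat y_i)$, storing the index
$i$ with this pair.
\STATE Toss a fresh coin with heads probability $\rho$. On heads, register the output.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:short}
Let $0<\xi<1$ and $N\ge N_0:=25/(\rho\xi^2)$. Algorithm~\ref{alg:short} is a
$(2^{O(N^2)},\xi)$-simulator with work $2^{O(N)}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:short}.\end{proof}

\subsection{Simulating long runs}\label{sec:long}
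Algorithm~\ref{alg:short} uses few calls, but its error and work are exponential. We
therefore run it only on short rounds. No round can trust an earlier one, so each round
rebuilds its starting point from a few sampled pieces of the past. Successful rounds must
agree on the pieces they accept, or their progress would not add up. We secure this by
fixing the sample first and drawing the acceptance threshold afterwards.

Suppose we are given simulators for all $N\ge N_0$, with a nondecreasing error factor
$\Lambda(N)$. To simulate a program $\mathcal P$ with $N\ge N_0$ calls, put
\[
J=\lceil\log_2N\rceil,\quad q=\lceil J/\xi\rceil,\quad
p=\lceil16J^2\log(4q^2)\rceil,\quad m=Jqp,\quad n=\lceil m/(\rho\xi)\rceil .
\]
Note that $J\ge5$ and $n\ge N_0$. If $N<2n$, use the given simulator. Otherwise, divide
the calls into $2^h$ consecutive rounds of between $n$ and $2n$ calls each, where $h\le J$.

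Regard the rounds as the leaves, at height $0$, of a complete binary tree. Each node is an
interval $I$ of rounds, with $N_I$ calls. The rounds before $I$ are partitioned by the left
siblings of $I$ and of its ancestors. We call these at most $J$ intervals, in chronological
order, the \emph{predecessors} of $I$. Define the error levels
\[
\nu=2\Lambda(2n)\eta\sqrt{2n},\qquad b_0=\nu,\qquad
b_{j+1}=\frac{(1+1/J)b_j+2q^2\nu}{1-1/J}.
\]

Each round produces one output per call. An output is either \emph{void}, in which case it
is reported as the empty transcript, or it consists of one \emph{choice} for each
predecessor of the round, followed by some new pairs. A choice is a possibly empty
sequence of pairs. For a nonvoid output produced in $I$, its \emph{$I$-segment} is what
remains after deleting the choices at the predecessors of $I$. The construction uses two
operations.

\paragraph{Closing an interval.}
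When a left child $I$ of height $j$ ends, draw $q$ of its $N_I$ outputs independently and
uniformly. The $I$-segments of the nonvoid ones are the \emph{candidates} of $I$. For each
candidate, form a checksum $(X\Gamma,Y\Gamma)$ with $p$ columns and a fresh $\Gamma$. Then
draw $\tau_I$ uniformly from
\[
\big[(1+1/J)b_j,\ (1+1/J)b_j+2q^2\nu\big].
\]

\paragraph{Running a round.}
Run the given simulator on the following program.
\begin{enumerate}
\item Request the normalized columns of $X\Gamma$ for all candidates of all predecessors of
the round, leaving zero columns unchanged. Pad with zero requests to exactly $m$ requests.
Undoing the normalization gives estimates $V$ of $MX\Gamma$. A candidate of $I$
\emph{passes} if $\|Y\Gamma-V\|_\F\le\tau_I\sqrt{N_I}$.
\item Visit the predecessors in order. A candidate \emph{fits} if the output it came from
made the same choices at the earlier predecessors as have been made now. Choose the
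longest candidate that fits and passes, with ties going to the one drawn first. If there
is none, the choice is empty.
\item Continue $\mathcal P$ from the concatenation of the choices.
\end{enumerate}
Each returned transcript with at least $m$ pairs yields an output, namely its choices
followed by its pairs after the $m$th. Shorter transcripts yield void outputs.

Because the choices fit, their concatenation is empty or is an earlier output. Hence all
outputs are transcripts of $\mathcal P$. By induction on the height, an $I$-segment has
length at most $N_I$.

\begin{lemma}\label{lem:long}
Suppose that the given simulators are $(\Lambda(N),\xi_0)$-simulators with work at most
$w(N)$, where $w$ is nondecreasing. For all $N\ge N_0$, the construction gives a
$(\Lambda'(N),\xi_0+5\xi)$-simulator with work at most $w'(N)$, where
\[
\Lambda'(N)=C(\log N)^{11/2}\Lambda(C\log^5N),\qquad w'(N)=w(C\log^5N)+C\log^5N,
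\]
and $C$ depends only on $\rho$ and $\xi$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:long}.\end{proof}

\subsection{Convergence argument}
Lemma~\ref{lem:long} leaves the rate $\rho$ unchanged, so it can be iterated.

\begin{proposition}\label{prop:sim}
Let $\gamma,\delta\in(0,1)$ and
$N\ge\max\{9\ell/\gamma^2,\ 2\cdot10^5\gamma^{-3}\delta^{-2}\}$. There is an $N$-call
simulator with work at most $C\log^5N$ and the following property. For every program and
solver, with probability at least $1-\delta$, at least $G-\gamma N$ of its outputs have
length at least $\ell$ and $\err\le C\eta\sqrt N\log^6N$. Here $C$ depends only on
$\gamma$ and $\delta$.
\end{proposition}
\begin{proof}
Take $\rho=\gamma/3$ and $\xi=\gamma\delta/48$, so that $N\ge N_0$. Apply
Lemma~\ref{lem:long} three times, starting from Lemma~\ref{lem:short}. As $N\to\infty$, the
innermost runs have $O((\log\log\log N)^5)$ calls, so their error factor and work are
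$(\log N)^{o(1)}$. The final error factor is $(\log N)^{11/2+o(1)}$, and the final work is
$O(\log^5N)$. Since $\E Z\le16\xi N$, Markov's inequality gives $Z\le\gamma N/3$ with
probability at least $1-\delta$. In that case,
$Q(\ell)\ge G-\rho N-\ell/\rho-Z\ge G-\gamma N$.
\end{proof}

Combining the simulator with the momentum program gives our main result.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:assume} with $k=1$. Let $L\ge1$ be an integer, $1/(L+1)<\alpha\le1$,
$\gamma=\alpha-1/(L+1)$ and $0<\delta<1$. Algorithm~\ref{alg:main} returns at most $L$
vectors after
\[
N=O\Big(\frac1{\gamma^2\sqrt\Delta}\log\frac2{a\epsilon}+\frac1{\gamma^3\delta^2}\Big)
\]
calls, where the implied constant is absolute. There is $c=c(\gamma,\delta)>0$ such that, if
\begin{equation}\label{eq:eta}
\eta\le\frac{c\,|\lambda_1|\,\Delta\,\min\{a,\epsilon\}}{\log^6N},
\end{equation}
then for every solver the following holds with probability at least $1-\delta$: if at
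least $\alpha N$ calls are accurate, some returned vector $w$ satisfies
$\sin\theta(w,u_1)\le\epsilon$. The running time is
\[
N\mathcal T+O_{\gamma,\delta}\big(N(\nnz(B)+d\log^5N)\big),
\]
where $\mathcal T$ is the time allotted to one call.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
For every $\alpha>0$ one may take $L=\lfloor1/\alpha\rfloor$. By
Proposition~\ref{prop:lower}(i), a shorter list does not suffice with
$\lfloor\alpha N\rfloor$ accurate calls. Part (ii) shows that~\eqref{eq:eta} is optimal up
to the factor $\log^6N$ and constants when $\epsilon\le a$.

For $d\ge\mathrm{poly}(1/\Delta)$, even exact products are needed
$\Omega(\Delta^{-1/2}\log d)$ times to find a Rayleigh quotient within a small multiple of
$\Delta\lambda_1$ of the maximum~\cite{SER}. For fixed $\alpha$ and $\delta$, a random start
and $B=I$, Theorem~\ref{thm:main} matches this bound. The choice $L=\lceil2/\alpha\rceil$
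has overhead $O(\alpha^{-2})$. An overhead of order $1/\alpha$ is unavoidable, since the
solver may answer only the first $\alpha N$ calls. We do not close this gap.
\end{remark}

\begin{remark}
Lemma 3 of~\cite{MJ} allows errors of order $\sqrt\Delta$, but that tolerance is not valid.
Take $B=I$, $A=\mathrm{diag}(1,1-\Delta)$, $\beta=(1-\Delta)^2/4$ and
$w_0=(1,1)/\sqrt2$. Answer each $w$ by $(1-\Delta/2)w$. The errors have norm $\Delta/2$,
and all iterates are positive multiples of $w_0$. In the notation of~\cite{MJ},
$|\mu_1|-|\mu_2|\ge\sqrt\Delta/2$, and the cosine of the augmented angle stays in
$[1/\sqrt{10},1/\sqrt2]$. The condition of that lemma therefore holds for
$\Delta\le1/160$, although there is no convergence. For this reason we compare error
levels with~\cite{AEM}.
\end{remark}

A call can be implemented by forming $Az$ and running
$O(\sqrt{\kappa(B)}\log(|\lambda_1|/\eta))$ conjugate gradient steps, where $\kappa(B)$ is
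the condition number of $B$. Up to logarithmic factors, the total time is then
$(\nnz(A)+\nnz(B)\sqrt{\kappa(B)})/\sqrt\Delta$, as in~\cite{MJ,AL}. A few calls that are
known to be accurate remove the need for a list.

\begin{corollary}\label{cor:trusted}
Let $0<\alpha\le1$. Suppose that, after the $N$ unreliable calls, the algorithm may make
$\lceil(2/\alpha)\log(4/\delta)\rceil$ calls that are guaranteed to be accurate. Then a
variant of Algorithm~\ref{alg:main} returns a single vector and satisfies the other
conclusions of Theorem~\ref{thm:main} with $\gamma=\alpha/2$.
\end{corollary}
\begin{proof}See Appendix~\ref{app:trusted}.\end{proof}

\subsection{Extension to the top-$k$ eigenspace}\label{sec:topk}
The simulator does not depend on $k$, and each call still involves a single vector.

\begin{theorem}\label{thm:topk}
Under~\eqref{eq:assume}, Theorem~\ref{thm:main} and Corollary~\ref{cor:trusted} hold for
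every $k$, with $k$-dimensional subspaces in place of vectors, $U$ in place of $u_1$, and
\[
N=O\Big(\frac k{\gamma^2\sqrt\Delta}\log\frac2{a\epsilon}+\frac1{\gamma^3\delta^2}\Big),
\qquad
\eta\le\frac{c\,|\lambda_k|\,\Delta\,\min\{a,\epsilon\}}{\sqrt k\,\log^6N}.
\]
The running time has the additional term $O_{\gamma,\delta}(Ndk^2)$.
\end{theorem}
\begin{proof}See Appendices~\ref{app:main} and~\ref{app:trusted}.\end{proof}

\section{Application to CCA}
Let $\Sigma_{11},\Sigma_{22}\succ0$ be the covariance matrices of two views, and let
$\Sigma_{12}$ be their cross-covariance. Denote the canonical correlations by
$s_1\ge s_2\ge\cdots$ and the top-$k$ canonical subspaces by $\Phi_1,\Phi_2$. The pair
\[
A=\begin{bmatrix}0&\Sigma_{12}\\ \Sigma_{12}^\top&0\end{bmatrix},\qquad
B=\begin{bmatrix}\Sigma_{11}&0\\0&\Sigma_{22}\end{bmatrix}
\]
has eigenvalues $\pm s_i$, along with zeros. If $s_k>s_{k+1}$, its dominant eigenspace of
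dimension $2k$ is $\Phi_1\oplus\Phi_2$. The inner product needs only the covariance within
each view, so our model allows every product that couples the two views to be unreliable.

Given an orthonormal basis $[V_1;V_2]$ of a returned subspace, let $H_i$ contain the top
$k$ eigenvectors of the $2k\times2k$ matrix $V_i^\top\Sigma_{ii}V_i$. We estimate $\Phi_i$
by the range of $V_iH_i$.

\begin{corollary}
Let $s_{k+1}\le2\sqrt\beta\le(1-\Delta)s_k$ and $\epsilon\le1/2$. Under the conditions of
Theorem~\ref{thm:topk} for rank $2k$, with the same number of calls and the same
probability guarantee, one returned subspace satisfies
$\sin\theta(V_iH_i,\Phi_i)\le2\epsilon$ for both $i=1,2$. The angles are taken with respect
to $\Sigma_{ii}$.
\end{corollary}
\begin{proof}
Change coordinates in each view so that $B=I$, and let $\Pi_i$ project onto $\Phi_i$. The
accurate subspace satisfies $\|V_iV_i^\top-\Pi_i\|\le\epsilon$, since this matrix is a
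diagonal block of the difference of the full projectors. The range of $V_iH_i$ is the
top-$k$ eigenspace of $V_iV_i^\top$. Let $S$ be an orthonormal eigenbasis of this space,
with eigenvalue matrix $D$. Weyl's inequality gives $D\succeq(1-\epsilon)I$. From
$(I-\Pi_i)SD=(I-\Pi_i)(V_iV_i^\top-\Pi_i)S$ we obtain
$\|(I-\Pi_i)S\|\le\epsilon/(1-\epsilon)\le2\epsilon$.
\end{proof}

\section{Conclusion}
Any fixed fraction of accurate solves suffices to compute dominant generalized
eigenvectors at the accelerated rate, up to a list of optimal size. It remains open whether
the overhead $\alpha^{-2}$ is necessary, whether the logarithmic loss in the allowed error
can be removed, and whether all constants can be made polynomial in $1/\alpha$.

\begin{thebibliography}{99}\small
\bibitem{AEM} P. Agui\'e, M. Even and L. Massouli\'e. Improved analysis of the accelerated
noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.
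\bibitem{AL} Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and
generalized eigendecomposition. \emph{ICML}, 2017.
\bibitem{BE} M. Braverman and K. Efremenko. List and unique coding for interactive
communication in the presence of adversarial noise. \emph{FOCS}, 2014.
\bibitem{BF} P. Bridges, K. Ferreira, M. Heroux and M. Hoemmen. Fault-tolerant linear
solvers via selective reliability. arXiv:1206.1390, 2012.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data.
\emph{STOC}, 2017.
\bibitem{CD} V. Charisopoulos and A. Damle. Communication-efficient distributed eigenspace
estimation with arbitrary node failures. \emph{NeurIPS}, 2022.
\bibitem{EGS} P. Erd\H{o}s, R. Graham and E. Szemer\'edi. On sparse graphs with dense long
paths. \emph{Comput. Math. Appl.}, 1, 1975.
\bibitem{Fr} R. Freivalds. Probabilistic machines can use less running time.
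\emph{IFIP Congress}, 1977.
\bibitem{GJ} R. Ge, C. Jin, S. Kakade, P. Netrapalli and A. Sidford. Efficient algorithms
for large-scale generalized eigenvector computation and canonical correlation analysis.
\emph{ICML}, 2016.
\bibitem{GH} M. Ghaffari and B. Haeupler. Optimal error rates for interactive coding II:
efficiency and list decoding. \emph{FOCS}, 2014.
\bibitem{HP} M. Hardt and E. Price. The noisy power method: a meta algorithm with
applications. \emph{NeurIPS}, 2014.
\bibitem{HA} K.-H. Huang and J. Abraham. Algorithm-based fault tolerance for matrix
operations. \emph{IEEE Trans. Comput.}, 33, 1984.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by
model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{MJ} V. V. Mai and M. Johansson. Noisy accelerated power method for eigenproblems
with applications. arXiv:1903.08742, 2019.
\bibitem{MK} J. Mukherjee, X. Kang, D. Gleich, A. Sameh and A. Grama. Fault oblivious
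eigenvalue solver. arXiv:2511.13396, 2025.
\bibitem{SZ} M. Saks and S. Zhou.
$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$.
\emph{J. Comput. System Sci.}, 58, 1999.
\bibitem{Sc} L. Schulman. Coding for interactive communication.
\emph{IEEE Trans. Inform. Theory}, 42, 1996.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds
for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{XH} P. Xu, B. He, C. De Sa, I. Mitliagkas and C. R\'e. Accelerated stochastic power
iteration. \emph{AISTATS}, 2018.
\bibitem{Xu} Z. Xu. On the accelerated noise-tolerant power method. \emph{AISTATS}, 2023.
\bibitem{XL} Z. Xu and P. Li. Faster noisy power method. \emph{ALT}, 2022.
\end{thebibliography}

\appendix
\section{Proofs of the Auxiliary Lemmas}
\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We may assume $\|E\|_\F=1$. Then $\|Eg\|^2$ is distributed as $\sum_ic_ig_i^2$ with
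$c_i\ge0$ and $\sum_ic_i=1$. The first bound is Markov's inequality. For the second,
\[
\Pr(\|Eg\|<1/K)\le e^{1/2}\,\E e^{-K^2\|Eg\|^2/2}
=e^{1/2}\prod_i(1+K^2c_i)^{-1/2}\le2/K .
\]
For the third, $\|E\Gamma\|_\F^2$ is distributed as $\sum_iv_ig_i^2$ with $v_i\ge0$,
$\sum_iv_i=1$ and $\|v\|_\infty\le1/p$. In particular $\|v\|_2\le p^{-1/2}$.
By~\cite[Lemma 1]{LM}, such a sum differs from its mean by more than
$2\|v\|_2\sqrt x+2\|v\|_\infty x$ with probability at most $2e^{-x}$. Take $x=pu^2/16$ and
use $|t-1|\le|t^2-1|$ for $t\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}
We have $\sum_tm_t\le2T$, which gives the length. Let $\zeta=\min\{a,\epsilon\}$. The bounds
$T\le8/(\zeta\sqrt\Delta)$ and $1-\sigma\ge\sqrt\Delta/3$ give
$\Omega\le14/(\zeta\sqrt\Delta)$. The matrix $E_t=P_t-MW_t$ is the average of $m_t$ error
blocks of the transcript, and $\omega_t/m_t\le\Omega/T$. By Cauchy--Schwarz,
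\begin{equation}\label{eq:budget}
\sum_{t<T}\omega_t\|E_t\|_\F\le\frac\Omega T\sqrt{2T}\,\err
\le\frac{|\lambda_k|\sqrt\Delta}{48}.
\end{equation}

Dividing $M$ and $E_t$ by $\sqrt\beta$, and $X_t$ by $\beta^{t/2}$, we may assume $\beta=1$.
Write $|\lambda_k|=\mu+\mu^{-1}$ with $\mu=e^\phi>1$, and put $D=\mu-\mu^{-1}$.
By~\eqref{eq:assume},
\[
\tanh\phi=D/|\lambda_k|=\sqrt{1-4/\lambda_k^2}\ge\sqrt\Delta .
\]
Thus $\phi\ge\sqrt\Delta$, and by~\eqref{eq:budget} the numbers $h_t=\|E_t\|_\F/D$ satisfy
$\sum_t\omega_th_t\le1/48$. For an integer $j\ge1$,
\[
jD/\mu=j(1-e^{-2\phi})\le1+2(j-1)\phi\le2e^{(j-1)\phi/2}\le2(\mu\sigma)^{j-1}.
\]
Since also $\mu\sigma\ge1$, we obtain
\begin{equation}\label{eq:kernel}
\max\{j,1/D\}\le(2/D)\,\mu^j\sigma^{j-1}.
\end{equation}

Fix a unit vector $v\in\R^k$ and put $x_t=X_tv$. The Euclidean norm of $R_tv$ is $\|x_t\|$.
Hence~\eqref{eq:mom} gives $x_1=Mx_0/2+e_0$ and $x_{t+1}=Mx_t-x_{t-1}+e_t$, with
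$\|e_t\|\le Dh_t\|x_t\|$. In terms of the Chebyshev polynomials $\mathsf T_j,\mathsf U_j$
of the first and second kind,
\[
x_t=\mathsf T_t(M/2)x_0+\sum_{s<t}\mathsf U_{t-1-s}(M/2)e_s .
\]
Let $\Pi$ project onto the range of $U$. On this range write $M=\Theta+\Theta^{-1}$, where
$\Theta$ is self-adjoint with eigenvalues of modulus at least $\mu$. There,
\[
\mathsf T_j(M/2)=\tfrac12(\Theta^j+\Theta^{-j}),\qquad
\mathsf U_{j-1}(M/2)=(\Theta^j-\Theta^{-j})(\Theta-\Theta^{-1})^{-1},
\]
and $\|(\Theta-\Theta^{-1})^{-1}\|\le1/D$. On the orthogonal complement, these two
polynomials have norms at most $1$ and $j$. Collect the growing terms in
\[
y_t=\tfrac12\Theta^t\Pi x_0+\sum_{s<t}\Theta^{t-s}(\Theta-\Theta^{-1})^{-1}\Pi e_s,
\]
and put $z_t=x_t-y_t$. Then $\|y_0\|\ge a/2$ and
\begin{equation}\label{eq:yz}
\|y_{t+1}\|\ge\mu\big(\|y_t\|-h_t\|x_t\|\big),\qquad
\|z_t\|\le1+\sum_{s<t}\max\{t-s,1/D\}\,\|e_s\|.
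\end{equation}

Let $r_t=\|z_t\|/\|y_t\|$, so that $\|x_t\|\le(1+r_t)\|y_t\|$. We show by induction on
$t\le T$ that $y_s\ne0$ for $s<t$ and $\sum_{s<t}h_s(1+r_s)\le1/2$. If this holds at $t$,
the first inequality in~\eqref{eq:yz} gives $\|y_t\|\ge\frac12\mu^{t-s}\|y_s\|$ for all
$s\le t$. In particular $y_t\ne0$. The second inequality and~\eqref{eq:kernel} then give
\begin{equation}\label{eq:r}
r_t\le\frac{4\sigma^t}a+4\sum_{s<t}\sigma^{t-1-s}h_s(1+r_s).
\end{equation}
It follows that $1+r_t\le3+4\sigma^t/a$, and the same bound holds at all earlier times. For
$t<T$ we get $\sum_{s\le t}h_s(1+r_s)\le4\sum_s\omega_sh_s\le1/12$, which completes the
induction.

Insert $1+r_s\le3+4\sigma^s/a$ into~\eqref{eq:r} and use $\sigma^{T-1}/a\le\epsilon/20$:
\[
r_T\le\frac{4\sigma^T}a+12\sum_{s<T}\sigma^{T-1-s}h_s+\frac{16\sigma^{T-1}}a\sum_{s<T}h_s
\le\frac\epsilon5+\frac\epsilon4+\frac\epsilon{60}<\frac\epsilon2 .
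\]
Therefore $x_T\ne0$ and
$\|(I-\Pi)x_T\|\le\|z_T\|\le\frac{r_T}{1-r_T}\|x_T\|\le\epsilon\|x_T\|$. As $v$ was
arbitrary, $X_T$ has rank $k$ and $\sin\theta(X_T,U)\le\epsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:short}}\label{app:short}
Let $m_s\le s$ be the size of the register at call $s$. By induction, the output of call
$s$ has length at most $s$. For the analysis, maintain a set $S^*$ of accurate calls,
initially empty. An accurate call $s$ is added to $S^*$ if $|S^*|<m_s$. Otherwise
$|S^*|=m_s$, and we call it \emph{productive}. If $H$ is the total number of heads, then
$|S^*|\le1+H$. So at least $G-1-H$ calls are productive.

\emph{A typical event.} Consider the following conditions at call $s$, with $X$ and $S^*$
as they are before that call:
\begin{enumerate}
\item[(a)] $\|g_s\|_1\le K$;
\item[(b)] if $|S^*|<m_s$, the Euclidean distance from $g_s$ to
$\mathrm{span}\{g_r:r\in S^*\}$ is at least $1/K$;
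\item[(c)] $\|(Y_S-MX)g_s\|\ge\|Y_S-MX\|_\F/K$ for every $S$ considered in line 5.
\end{enumerate}
Everything here except $g_s$ is determined by the past. The three conditions fail with
probabilities at most $N/K$, $1/K$ and $2^N/K$, by Markov's inequality, the bound on the
Gaussian density and Lemma~\ref{lem:gauss}, respectively. So they hold at all calls except
with probability $N2^{N+1}/K=1/N$. The exceptional event contributes at most $1$ to $\E Z$.
Assume from now on that it does not occur.

\emph{Decoding at a productive call.} Let $s$ be productive and $m=m_s$. By (b),
$|\det\Gamma_{S^*}|\ge K^{-m}$. By (a), Cramer's rule and Hadamard's inequality, the entries
of $\Gamma_{S^*}^{-1}$ are at most $K^{2m-1}$ in modulus. Also by (a), every accurate call
has error at most $K\eta$. Hence
\[
\|Y_{S^*}-MX\|_\F\le\sqrt N\,K\eta\cdot NK^{2N-1}\le K^{2N+1}\eta .
\]
Since call $s$ is accurate and $\hat Y$ is a minimizer,
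\[
\|(\hat Y-MX)g_s\|\le\|(Y_{S^*}-MX)g_s\|+2K\eta\le3K^{2N+2}\eta .
\]
Now (c) gives $\|\hat Y-MX\|_\F\le\kappa$.

\emph{Progress.} Every pair in the output of a productive call $s$ therefore has error at
most $(2s+1)\kappa$. This output has $\err\le\Lambda\eta\sqrt N$ with
$\Lambda=9NK^{2N+3}=2^{O(N^2)}$. If it is registered, it passes the test in line 7 at every
later productive call $s'$, because $(2s+1)\kappa+\kappa\le2s'\kappa$. All those calls then
output strictly longer transcripts. By induction, the output of the $j$th productive call
is longer than the number of heads at the first $j-1$ productive calls.

Let $\chi_s$ indicate heads at call $s$, and put
\[
D=\max_{t\le N}\Big|\sum_{s\le t,\ s\text{ productive}}(\chi_s-\rho)\Big|.
\]
Whether a call is productive is decided before its coin is tossed, so these sums form a
martingale. Doob's $L^2$ inequality gives $\E D\le2\sqrt{\rho N}$. The $j$th productive
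output has length at least $1+\rho(j-1)-D\ge\rho j-D$. Consequently, for every $\ell\ge0$,
\[
Q(\ell)\ge G-1-H-(\ell+D)/\rho ,
\]
and so $Z\le1+|H-\rho N|+D/\rho$. Including the exceptional event,
\[
\E Z\le2+\sqrt{\rho N}+2\sqrt{N/\rho}\le5\sqrt{N/\rho}\le\xi N .
\]
The work is dominated by the enumeration of subsets. \qed

\subsection{Proof of Lemma~\ref{lem:long}}\label{app:long}
Implied constants depend on $\rho$ and $\xi$. We have $q=O(J)$ and $m,n=O(J^4\log J)$. The
case $N<2n$ is immediate, so assume $N\ge2n$.

\emph{Regular intervals.} For a candidate of a left child $I$, write $E=Y-MX$. Call $I$
\emph{regular} if all its candidates satisfy
\begin{equation}\label{eq:regular}
\|X\Gamma\|_\F\le2\sqrt{N_I},\qquad
\big|\|E\Gamma\|_\F-\|E\|_\F\big|\le\frac{\|E\|_\F}J,\qquad
\Big|\frac{\|E\Gamma\|_\F}{\sqrt{N_I}}-\tau_I\Big|>\nu .
\end{equation}
The candidates are fixed before $\Gamma$ is drawn, and $\|X\|_\F\le\sqrt{N_I}$. By
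Lemma~\ref{lem:gauss}, a given candidate violates one of the first two conditions with
probability at most $4e^{-p/(16J^2)}\le q^{-2}$. The threshold is drawn last, from an
interval of length $2q^2\nu$. So the third condition fails with probability at most
$q^{-2}$. Hence $I$ is irregular with probability at most $2/q$.

\emph{Canonical choices.} Define the \emph{canonical} choices to be those that step 2 of a
round would make if $V=MX\Gamma$ held exactly for all candidates. The canonical choice at
$I$ is determined when $I$ is closed, and it is the same for every round that has $I$ as a
predecessor.

Let $I$ be any node, of height $j$. An output produced in $I$ is \emph{$I$-good} if it is
not void, its choices at the predecessors of $I$ are canonical, and its $I$-segment has
error at most $b_j\sqrt{N_I}$. Let $Q_I(\ell)$ count the $I$-good outputs whose $I$-segment
has length at least $\ell$. With $G_I$ the number of accurate calls in $I$, put
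\[
F_I=G_I-\rho N_I,\qquad Z_I=\sup_{\ell\ge0}\big(F_I-\ell/\rho-Q_I(\ell)\big)_+ .
\]
At the root, $Z_I$ bounds the deficit for the error factor $b_h/\eta$. Since
$b_{j+1}\le(1+4/J)b_j+4q^2\nu$ and $h\le J$,
\[
b_h\le e^4(1+4Jq^2)\nu=O\big(J^5\sqrt{\log J}\big)\,\Lambda(2n)\,\eta ,
\]
which gives the stated error factor. It remains to bound $\E Z_{\rm root}$ and the work.

\emph{A single round.} Let $I$ be a round, and let $Z^0_I$ be the deficit of the given
simulator in that round. Conditionally on the past, the round program is fixed. Hence
$\E Z^0_I\le\xi_0N_I$.

Suppose that all predecessors of $I$ are regular. Consider a returned transcript of length
at least $m+\ell$ and error at most $\Lambda(N_I)\eta\sqrt{N_I}\le\nu/2$. For every
candidate of a predecessor $I'$, the estimate $V$ in this transcript satisfies
\[
\|V-MX\Gamma\|_\F\le\|X\Gamma\|_\F\,\nu/2\le\nu\sqrt{N_{I'}} .
\]
By the third condition in~\eqref{eq:regular}, every test has the same outcome as with exact
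products. So all choices are canonical. The resulting output is $I$-good, with a segment of
length at least $\ell$. This shows that $Z_I\le Z^0_I+m/\rho\le Z^0_I+\xi N_I$.

Some predecessor is irregular with probability at most $2J/q\le2\xi$, and $Z_I\le N_I$
always. Summing over the rounds,
\begin{equation}\label{eq:leaves}
\sum_{\text{rounds }I}\E Z_I\le(\xi_0+3\xi)N .
\end{equation}

\emph{Merging two intervals.} Let $I$ have left child $I'$ and right child $I''$, both of
height $j$. Every $I'$-good output is $I$-good, with the same segment. Thus we always have
\begin{equation}\label{eq:crude}
Z_I\le Z_{I'}+N_{I''}.
\end{equation}
Order the outputs of $I'$ with the $I'$-good ones first, by decreasing length of their
segments. This order is fixed before the sample is drawn. Let $S$ be the number of outputs
that precede every sampled output. Then
\[
\E S=\sum_{i=1}^{N_{I'}}(1-i/N_{I'})^q\le N_{I'}/q .
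\]

Suppose that $I'$ is regular, and let $\ell'$ be the length of its canonical choice. The
segment of a sampled $I'$-good output fits the canonical choices. It also passes the exact
test, since $\|E\Gamma\|_\F\le(1+1/J)b_j\sqrt{N_{I'}}\le\tau_{I'}\sqrt{N_{I'}}$. So no
$I'$-good output with a segment longer than $\ell'$ was sampled, and $Q_{I'}(\ell)\le S$ for
$\ell>\ell'$. Letting $\ell$ decrease to $\ell'$ gives
\begin{equation}\label{eq:chosen}
\ell'/\rho\ge F_{I'}-Z_{I'}-S .
\end{equation}

The canonical choice is empty or passes the exact test. By~\eqref{eq:regular}, its error is
at most $\tau_{I'}\sqrt{N_{I'}}/(1-1/J)\le b_{j+1}\sqrt{N_{I'}}$. The $I$-segment of an
$I''$-good output is this choice followed by its $I''$-segment. Squared errors add, so that
output is $I$-good. Therefore
\[
Q_I(\ell)\ge Q_{I'}(\ell)+Q_{I''}\big((\ell-\ell')_+\big).
\]
For $\ell\le\ell'$, the right-hand side is at least
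$F_{I'}-\ell/\rho-Z_{I'}+F_{I''}-Z_{I''}$. For $\ell>\ell'$, by~\eqref{eq:chosen}, it is at
least
\[
F_{I''}-(\ell-\ell')/\rho-Z_{I''}\ge F_I-\ell/\rho-Z_{I'}-Z_{I''}-S .
\]
Thus $Z_I\le Z_{I'}+Z_{I''}+S$ when $I'$ is regular. Using~\eqref{eq:crude} otherwise,
\[
\E Z_I\le\E Z_{I'}+\E Z_{I''}+\frac{N_{I'}}q+\frac{2N_{I''}}q
\le\E Z_{I'}+\E Z_{I''}+\frac{2N_I}q .
\]
The last terms add up to at most $2JN/q\le2\xi N$ over the tree. With~\eqref{eq:leaves},
this gives $\E Z_{\rm root}\le(\xi_0+5\xi)N$.

\emph{Work.} Store transcripts by pointers and choices by their indices. The checksums cost
$O(qpN)$ operations per height, and $O(mN)$ in total. An evaluation of a round program
costs $O(m)$ operations. The concatenation of its choices is empty or is an earlier output,
on which $\mathcal P$ has already been evaluated. Each evaluation beyond the $m$th pair
extends an evaluated transcript of $\mathcal P$ by one pair. So $\mathcal P$ is evaluated on
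at most $N$ nonempty transcripts, and the work is $w(2n)+O(m)$. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:topk}}\label{app:main}
We treat general $k$. Let $T$ be the number of steps of the momentum program for accuracy
$\epsilon/3$. Its length is $\ell\le2kT$, so Proposition~\ref{prop:sim} gives the stated
$N$. In particular, $N=O_{\gamma,\delta}(kT)$. For sufficiently small $c(\gamma,\delta)$,
the assumption on $\eta$ implies
\begin{equation}\label{eq:final}
C\eta\sqrt N\log^6N\le10^{-3}|\lambda_k|\Delta\min\{a,\epsilon/3\}\sqrt T .
\end{equation}

Call an output \emph{correct} if it has a result within distance $\epsilon/3$ of $U$. By
Proposition~\ref{prop:sim} and Lemma~\ref{lem:mom}, at least $G-\gamma N/2$ outputs are
correct, except with probability $\delta/2$. If $G\ge\alpha N$, this is a fraction of at
least $1/(L+1)+\gamma/2$. Conditionally on such a run, Hoeffding's inequality shows that
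more than $m/(L+1)$ of the sampled outputs are correct, except with probability
$e^{-m\gamma^2/2}\le\delta/2$.

Each pass of the loop in Algorithm~\ref{alg:main} deletes more than $m/(L+1)$ results, so
there are at most $L$ passes. The correct results are within distance $2\epsilon/3$ of each
other. The loop therefore cannot stop before one of them is deleted. The subspace added to
the list in that pass is within distance $2\epsilon/3+\epsilon/3=\epsilon$ of $U$.

For the running time, note that every vector used is a linear combination of the answers
and the columns of $W_0$. Multiply each of these by $B$ once, and carry $Bx$ along with
every vector $x$. A vector operation then costs $O(d)$. The simulator takes
$O_{\gamma,\delta}(Nd\log^5N)$ time, and each of its at most $N+1$ evaluations of the
momentum program takes $O(dk^2)$. Clustering takes $O_{\gamma,\delta}(dk^2)$ time. \qed

\section{Proof of Corollary~\ref{cor:trusted}}\label{app:trusted}
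We again treat general $k$. Run the simulator of Proposition~\ref{prop:sim} with parameters
$\alpha/2$ and $\delta/4$, and sample $m=\lceil(2/\alpha)\log(4/\delta)\rceil$ outputs
independently and uniformly. Discard the incomplete ones and truncate the others to the
length $\ell$ of the program. Outside an event of probability
$\delta/4+(1-\alpha/2)^m\le\delta/2$, the inequality $G\ge\alpha N$ implies that one of them
has error at most $e^*=C\eta\sqrt N\log^6N$.

Let $X_i,Y_i$ collect the requests and answers of the $i$th remaining transcript, and put
$E_i=Y_i-MX_i$. Draw a standard Gaussian $g\in\R^\ell$. Submit each $X_ig$ in a trusted
call, and receive $v_i$. Return the result of a transcript that minimizes $\|Y_ig-v_i\|$.

Put $K=8m/\delta$. By Lemma~\ref{lem:gauss}, except with probability $4m/K=\delta/2$, all
$i$ satisfy
\[
\|X_ig\|\le K\sqrt N,\qquad \|E_i\|_\F/K\le\|E_ig\|\le K\|E_i\|_\F .
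\]
Each measured value $\|Y_ig-v_i\|$ is then within $K\eta\sqrt N$ of $\|E_ig\|$. The selected
transcript thus has error at most $K^2(e^*+2\eta\sqrt N)$. Since $K$ depends only on
$\alpha$ and $\delta$, decreasing $c$ makes this at most the right-hand side
of~\eqref{eq:final}. Lemma~\ref{lem:mom} completes the proof. \qed
\end{document}
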